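# Axiomatizing Combination Properties: A Higman Theorem for Shiny Theories over Finite Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shininess, the property that lets a theory be combined with every decidable theory, has three ingredients. Two are model-theoretic, and the third asks for a computable minimal model function. We show that, over finite signatures, the third is a finite axiomatizability condition. A theory over a finite signature is stably finite and has a computable minimal model function if and only if some finite, stably finite set of universal axioms, with auxiliary sorts and symbols, gives each quantifier-free formula the same countable model cardinalities. The same construction handles shininess with respect to a subset of the sorts. It also shows that a theory over a finite signature has decidable quantifier-free satisfiability exactly when it has a finite presentation that is local, in a sense we define. The sizes of the minimal partial models of such presentations characterize NP and NEXP. For one-sorted quasivarieties, we obtain a version in which the axioms are equations.

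## 1 Introduction

*Quisani, on loan from Gurevich's dialogues, finds Author at a whiteboard.*

**Quisani:** You have underlined "shiny" twice. Remind me what it means?

**Author:** It comes from theory combination in Satisfiability Modulo Theories. Nelson and Oppen [14] combine two decision procedures when both theories are stably infinite. Tinelli and Zarba [19] need only decidability from one theory, provided the other is *shiny*: smooth, stably finite, and equipped with an algorithm for the sizes of minimal models. For decidable theories this is the same as strong politeness [4]. Przybocki, Toledo and Zohar proved that, with one sort, no other decidable theory can be combined with all decidable ones [16].

**Q:** Two conditions about models, and then an algorithm. Where does the algorithm come from?

**A:** That is my question. Toledo and Zohar [20] compared this third condition with seven other properties, and the cases they left open were settled in [15]. Their theories without it have infinitely many axioms, built from functions like the Busy Beaver. They end by proposing finite axiomatizability as a further property to study.

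**Q:** With finitely many axioms and enough finite models, I would search for a model and a refutation in parallel.

**A:** That is McKinsey's argument [13], and I prove its converse. Take a stably finite theory over a finite signature whose minimal model function is computable. After adding two sorts and some symbols, it can be replaced by finitely many universal axioms that are stably finite themselves. Every formula keeps its countable model sizes.

**Q:** Didn't Kleene finitely axiomatize everything long ago?

**A:** Kleene [11], and Craig and Vaught [5], did so for recursively axiomatized theories whose models are all infinite. Their axioms force an infinite copy of the syntax into every model, so your search would find nothing. We need finite models, even for formulas that mention the new symbols and describe pieces of nonstandard computations.

**Q:** And theories such as lists, which have no finite models?

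**A:** For those one searches for finite *partial* models, as in Evans's embeddability criterion [6] and in local theory extensions [8, 18]. A form of that method is complete too. With auxiliary symbols that generate only finite sets, it applies to every decidable theory over a finite signature.

**Q:** It reminds me of group theory.

**A:** The model is Higman's theorem, which identifies recursive presentability with embeddability in a finitely presented group [10]. It has a version for NP [2], and I prove an analogue of that as well. Rauzy observed that minimal finite quotients that grow too fast obstruct embeddings into finitely presented residually finite groups [17]. In computer science, finite complete rewrite systems capture computable algebras [1], and local rule sets capture polynomial time [9]. The closest result I know is that existential rules with a terminating chase capture the decidable homomorphism-closed queries [3]. That concerns the termination of one procedure. Here finiteness holds in every model, and cardinalities are preserved.

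**Q:** Then give me the background in Section 2, your notion of presentation in Section 3, and the results in Section 4. I expect the short direction in Section 5, the construction in Section 6, and open problems in Section 7.

**A:** Agreed. The proofs I postpone are in the appendix.

## 2 Preliminaries

### 2.1 First-Order Many-Sorted Logic

Throughout, $\Sigma$ is a **finite** many-sorted signature with sorts $\mathcal S_\Sigma$, and $\mathcal T$ is a $\Sigma$-theory, that is, the class of models of a set of sentences. We also use a set of sentences as a name for its theory. Domains of models are non-empty. A theory is *decidable* if satisfiability of quantifier-free formulas in it is decidable.

A *flat atom* has the form $R(\vec x)$ or $f(\vec x)=y$, where $\vec x,y$ are variables. A *flat formula* is a conjunction of equations $f(\vec x)=y$ and a quantifier-free formula without function symbols. By naming subterms, we can turn any quantifier-free formula, in polynomial time, into a flat one that is satisfiable in the same structures.

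A *diagram* $D$ consists of disjoint finite sets $D_\sigma$, possibly empty, with a relation on them for each predicate symbol and for the graph of each function symbol. Every finite subset of a $\Sigma$-structure has a diagram. A structure or diagram *contains* $D$ if, up to renaming, $D$ is the diagram of one of its subsets. We write $\delta_D$ for a conjunction of literals that is satisfiable in exactly the structures containing $D$.

### 2.2 Theory Combination Properties

Let $S\subseteq\mathcal S_\Sigma$ and $\mathbb N_\omega=\mathbb N\cup\{\aleph_0\}$. Write $|\mathcal A|_S$ for the tuple $(|\sigma^{\mathcal A}|)_{\sigma\in S}$, and order tuples componentwise. For quantifier-free $\phi$, let $\mathrm{Spec}_{\mathcal T,S}(\phi)$ be the set of tuples $|\mathcal A|_S\in\mathbb N_\omega^S$ such that $\mathcal A$ is a $\mathcal T$-interpretation satisfying $\phi$. By the Löwenheim–Skolem theorem, this set is non-empty iff $\phi$ is $\mathcal T$-satisfiable. By Dickson's lemma, it has finitely many minimal elements.

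The following notions are all with respect to (w.r.t.) $S$, and are taken from [20]. In them, $\phi$ is any quantifier-free formula and $\mathcal A$ is any $\mathcal T$-interpretation satisfying it.

- $\mathcal T$ is *smooth* if, for every tuple of cardinals $\kappa\ge|\mathcal A|_S$, some $\mathcal T$-interpretation $\mathcal B\models\phi$ has $|\mathcal B|_S=\kappa$.
- $\mathcal T$ is *stably finite* if some $\mathcal T$-interpretation $\mathcal B\models\phi$ has $|\mathcal B|_S$ finite and $|\mathcal B|_S\le|\mathcal A|_S$. Dropping the inequality gives the *finite model property*. With one sort the two coincide.
- A *minimal model function* $\mathbf{minmod}$ maps each quantifier-free formula to a finite subset of $\mathbb N_\omega^S$. On $\mathcal T$-satisfiable $\phi$, it returns the minimal elements of $\mathrm{Spec}_{\mathcal T,S}(\phi)$.
- $\mathcal T$ is *shiny* if it is smooth, stably finite, and has a computable minimal model function.

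We allow $S=\emptyset$. In that case every theory is stably finite and has a computable minimal model function.

## 3 On Finite Presentations

Disjoint combination sees only the quantifier-free formulas of a theory and the cardinalities of their models. We ask that these be preserved.

**Definition 1.** A *presentation* of $\mathcal T$ w.r.t. $S$ is a finite set $\Phi$ of universal sentences, over a finite signature $\Sigma'\supseteq\Sigma$, such that $\mathrm{Spec}_{\Phi,S}(\phi)=\mathrm{Spec}_{\mathcal T,S}(\phi)$ for every quantifier-free $\Sigma$-formula $\phi$.

When we call $\Phi$ itself smooth or stably finite, we refer to all quantifier-free $\Sigma'$-formulas.

The sorts of $\Sigma$ are the *base* sorts. A function symbol of $\Sigma'$ is *auxiliary* if its value sort is not a base sort. It is *open* if its value sort lies in $\mathcal S_\Sigma\setminus S$.

**Definition 2.** Suppose that open symbols occur in the presentation $\Phi$ only in flat atoms. A *partial model* of $\Phi$ is defined like a model, except that an arbitrary relation may stand for the graph of each open symbol. Such a presentation is *local* if:

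- **(L1)** In every partial model, the closure of any finite set under the auxiliary symbols is finite.
- **(L2)** Every finite partial model extends to a model of $\Phi$ with the same domains for the sorts in $S$.

In (L2), the extension preserves the non-open symbols, and the graph of each open symbol includes the given relation. If $S=\mathcal S_\Sigma$, partial models are models and (L2) holds trivially.

**Example 1.** Take the axioms of linear orders and $(x\le y\wedge f(x)=u\wedge f(y)=v)\to u\le v$. A partial monotone map on a finite chain extends to a total one. So this presentation of monotone functions is local w.r.t. $\emptyset$.

**Example 2.** New sorts cannot be avoided. Let $Z$ be a decidable set of positive integers such that $\{1^n:n\notin Z\}$ is not in NP. Use one sort and a unary predicate $R$. For each $n\in Z$, require that a model with exactly $n$ elements has an element outside $R$.

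This theory is shiny, since elements outside $R$ can always be added and its finite models are recognizable. The formula asserting $n$ distinct elements of $R$ has a model of size $n$ iff $n\notin Z$. A presentation w.r.t. this sort without new sorts would put that problem in NP.

## 4 The Main Theorem

**Q:** You promised results on shininess and on decidability. Do you need two constructions?

**A:** One is enough. Decidability is the case $S=\emptyset$.

**Theorem 1.** *Let $\mathcal T$ be a theory over a finite signature, stably finite w.r.t. $S$. The following are equivalent.*

1. *$\mathcal T$ is decidable and has a computable minimal model function w.r.t. $S$.*
2. *$\mathcal T$ has a local presentation w.r.t. $S$.*

*When they hold, the presentation $\Phi$ can be chosen so that:*

- *every model of $\mathcal T$ is the reduct of a model of $\Phi$;*
- *$\Phi$ is stably finite w.r.t. $S$, and smooth w.r.t. $S$ if $\mathcal T$ is;*
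- *if $S=\mathcal S_\Sigma$, then $\Phi$ is stably finite w.r.t. all of its sorts, including the new ones.*

**Corollary 1.** *Let $\mathcal T$ be a theory over a finite signature.*

1. *$\mathcal T$ is decidable iff it has a local presentation w.r.t. $\emptyset$.*
2. *Suppose $\mathcal T$ is smooth and stably finite w.r.t. $S\neq\emptyset$. Then it is shiny w.r.t. $S$ iff it has a local presentation w.r.t. $S$.*
3. *$\mathcal T$ is stably finite and has a computable minimal model function, both w.r.t. $\mathcal S_\Sigma$, iff it has a presentation w.r.t. $\mathcal S_\Sigma$ that is stably finite w.r.t. all of its sorts.*

Together with [16], this describes the universally combinable one-sorted theories without mentioning algorithms.

**Corollary 2.** *Let $\mathcal T$ be a theory over a finite signature with a single sort $\sigma$. The following are equivalent.*

1. *$\mathcal T$ is decidable, and so is its disjoint combination with every decidable one-sorted theory over a countable signature.*
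2. *$\mathcal T$ has a presentation w.r.t. $\{\sigma\}$ that is smooth w.r.t. $\{\sigma\}$ and stably finite w.r.t. all of its sorts.*

**Example 3.** The theories $\mathcal T_\varsigma$ and $\mathcal T_{\mathrm I}$ of [20] are decidable and stably finite, but have no computable minimal model function. They have local presentations w.r.t. $\emptyset$, and none w.r.t. their only sort.

Minimal models also measure complexity. For a local presentation $\Phi$ w.r.t. $\emptyset$, let $\mu_\Phi(n)$ be the least $k$ such that every $\mathcal T$-satisfiable flat formula of length at most $n$ holds in a partial model with at most $k$ elements. Call $\alpha:\mathbb N\to\mathbb N\setminus\{0\}$ a *gauge* if it is computable, non-decreasing and unbounded. A gauge may grow as slowly as the inverse Ackermann function.

**Theorem 2.** *Let $\mathcal T$ be a theory over a finite signature. Its quantifier-free satisfiability problem is*

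1. *in NEXP iff $\mathcal T$ has a local presentation $\Phi$ w.r.t. $\emptyset$ with $\mu_\Phi(n)\le 2^{n^{O(1)}}$;*
2. *in NP iff, for every gauge $\alpha$, it has such a presentation with $\mu_\Phi(n)\le (n+2)^{O(\alpha(n))}$.*

Finally, for quasivarieties we can use equations. A theory is *locally finite* if every finitely generated substructure of a model is finite.

**Theorem 3.** *Let $\mathcal T$ be axiomatized by quasi-equations over a finite one-sorted signature whose only predicate is equality.*

1. *$\mathcal T$ has the finite model property and a computable minimal model function iff its models are exactly the reducts of the models of a finite set of many-sorted equations that has the finite model property w.r.t. all of its sorts.*
2. *$\mathcal T$ is decidable and locally finite iff its models are exactly the reducts of the models of a finite, locally finite set of many-sorted equations.*

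## 5 Proof of Theorem 1: From Axioms to Algorithms

This direction uses known ideas.

**Proposition 1.** *Suppose that either*

- *(a) $\mathcal T$ is stably finite w.r.t. $S$ and has a local presentation w.r.t. $S$; or*
- *(b) $S=\mathcal S_\Sigma$ and $\mathcal T$ has a presentation w.r.t. $S$ that is stably finite w.r.t. all of its sorts.*

*Then $\mathcal T$ is decidable, and it is stably finite and has a computable minimal model function w.r.t. $S$.*

*Proof sketch.* McKinsey's parallel search decides whether a formula has a model below a given tuple in $\mathbb N_\omega^S$. An argument of Valk and Jantzen [21] then finds the minimal tuples. ∎

The next lemma removes the decidability hypothesis in the corollaries. Its second case follows from [15, Theorem 4].

**Lemma 1.** *Let $\mathcal T$ be stably finite and have a computable minimal model function w.r.t. $S$. If $S=\mathcal S_\Sigma$, or if $S\ne\emptyset$ and $\mathcal T$ is smooth w.r.t. $S$, then $\mathcal T$ is decidable.*

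## 6 Proof of Theorem 1: From Algorithms to Axioms

Assume that $\mathcal T$ is stably finite w.r.t. $S$ and satisfies item 1 of Theorem 1. Fix a gauge $\alpha$; its choice matters only for Theorem 2.

Our axioms give names to finite sets of base elements. Each name owns a row of cells, on which a machine checks that the named elements fit into a small enough model of $\mathcal T$. Writing a computation along an ordered set is standard [7]. The difficulty is that compactness also produces nonstandard names, whose computations never end. A successor function on cells would then violate (L1).

We therefore make each step to a new cell consume a base element, called a *key*. A full round of keys must rebuild the owner's name from the empty set. A fixed finite supply of keys can complete a round only for a standard name, and for such a name the machine halts.

### 6.1 Certificates

A diagram $D$ is *good* if some model $\mathcal B$ of $\mathcal T$ contains it with $\sigma^{\mathcal B}=D_\sigma$ for all $\sigma\in S$. Goodness is decidable: check that $\delta_D$ is satisfiable and that $\mathbf{minmod}(\delta_D)$ has a tuple at most $(|D_\sigma|)_{\sigma\in S}$.

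Fix a nondeterministic Turing machine that accepts exactly the good diagrams, with their elements listed in any order. A *certificate* is a pair $(D,w)$, where $D$ is a diagram with listed elements and $w$ is a binary transcript of an accepting computation on $D$, possibly padded with zeros. Its *size* is $\max\{1,|D|,|w|\}$. With the usual encoding of transcripts, certificates are recognizable in logarithmic space.

Let $E$ be a finite subset of a model $\mathcal B$ of $\mathcal T$. A certificate $(D,w)$ *suits* $E$ in $\mathcal B$ if $D$ contains the diagram of $E$ and $|D_\sigma|\le|\sigma^{\mathcal B}|$ for all $\sigma\in S$.

**Lemma 2.** *There is a computable non-decreasing $h\ge1$ such that every good diagram with at most $m$ elements has a certificate of size at most $h(m)$, and every set of at most $m$ elements in a model of $\mathcal T$ is suited by a certificate of size at most $h(m)$.*

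*Proof.* Consider the finitely many diagrams $E$ with at most $m$ elements for which $\delta_E$ is satisfiable. By stable finiteness, all tuples in $\mathbf{minmod}(\delta_E)$ are finite. Let $g(m)$ be $m$ plus the largest coordinate sum among them.

If $\mathcal B$ contains $E$, one of these tuples is at most $|\mathcal B|_S$. Take a model of $\delta_E$ realizing it. In that model, $E$ and the domains of the sorts in $S$ form a good diagram with at most $g(m)$ elements. To compute $h(m)$, find a shortest certificate for every good diagram with at most $g(m)$ elements and take the largest size, or $1$ if there is none. ∎

### 6.2 The Machine

A *register machine* has finitely many registers, initially $0$. In one step it increments a register, resets one to $0$, or branches on a test. Equality of two registers is a test. These machines compute all computable functions. They simulate logarithmic-space computations in polynomial time, by keeping the work tape as a number of polynomial size.

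We need a strictly increasing function $K$ with $K(0)=0$ such that, for $n\ge1$,

$$K(n)\ge n\cdot h(m)\quad\text{whenever } m\le K(n-1)+1\ \text{ or }\ \alpha(m)\le n. \tag{1}$$

Let $m_j$ be the largest $m$ with $m\le j+1$ or $\alpha(m)\le j+1$. Take a register machine that, given $j$, writes $(j+1)h(m_j)$ in an initially empty register, and let $\rho(j)$ be its running time. Put $K(n+1)=K(n)+\rho(K(n))$. Then (1) holds, because $\rho(j)\ge(j+1)h(m_j)$ and $n\le K(n-1)+1$. Moreover, "$j\le K(n)$" can be decided in time polynomial in $j+n$, by simulating these computations for at most $j$ steps in total.

The input of our machine $M$ consists of a number $n\ge1$ and *data relations* on $\mathbb N$. These are unary relations $\mathrm{Dom}_\sigma$ (one for each base sort), $\mathrm{Bit}$ and $\mathrm{End}$, and a relation $G_\beta$ for each $\beta$. Here $\beta$ ranges over flat atoms with distinct variables, one for each symbol of $\Sigma$ other than equality. Besides equality, $M$ may test whether $n$ divides a register, and whether a data relation holds of some registers. It works in three phases.

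1. Find $n$, by counting up to the first positive number that passes the divisibility test.
2. Find the least $\ell\le K(n)$ with $\mathrm{End}(\ell)$. Reject if there is none.
3. Accept if the sets $\mathrm{Dom}_\sigma\cap[0,\ell)$ are disjoint and the diagram that the $G_\beta$ define on them, listed in increasing order, forms a certificate with $\mathrm{Bit}(0)\cdots\mathrm{Bit}(\ell-1)$. Otherwise reject.

The machine halts on every input. When it accepts, its running time is polynomial in $n+\ell$. At time $i$, every register holds a value of at most $i$.

### 6.3 The Axioms

The new sorts are $\mathsf{Set}$, with variables $X,P$, and $\mathsf{Cell}$, with variables $c,d,e,t,r$. The variables $x,y$ have arbitrary base sorts, and a symbol that takes one of them has a copy for each base sort.

| Kind | New symbols |
|---|---|
| Functions into $\mathsf{Set}$ | $\varnothing,\ X+x,\ \mathrm{own}(c),\ \mathrm{ptr}(c)$ |
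| Functions into $\mathsf{Cell}$ | $\mathrm{first}(X),\ \mathrm{step}(c,x),\ \mathrm{loc}(X,x)$ |
| Functions into $\sigma\in S$ | $\mathrm{el}_\sigma(c)$ |
| Control predicates | $\mathrm{Key}(X,P,x),\ c<d,\ \mathrm{Next}(c,d),\ \mathrm{Stop}(c),\ \mathrm{Conf}_q(t,\vec r)$ for each state $q$ of $M$ |
| Data predicates | $\mathrm{Dom}_\sigma(c),\ \mathrm{Bit}(c),\ \mathrm{End}(c),\ G_\beta(X,\vec c)$ |

We write $x\in X$ for $X+x=X$, and then call $x$ a *member* of $X$. The *cells of $X$* are those with $\mathrm{own}(c)=X$. The set $\Phi$ consists of the universal closures of the following.

**(A1) Sets.** $x\notin\varnothing$; $\ x\in X+x$; $\ x\in X\to x\in X+y$.

**(A2) Keys.**

- $x\notin X\to\mathrm{Key}(X+x,X,x)$;
- $\mathrm{Key}(X,P,y)\to\mathrm{Key}(X+x,P,y)$;
- $\mathrm{Key}(X,P,x)\to x\in X\wedge x\notin P$;
- $\mathrm{Key}(X,P,x)\wedge\mathrm{Key}(X,P,y)\to P+x=P+y$.

**(A3) Initial cells.** $\mathrm{own}(\mathrm{first}(X))=\mathrm{own}(\mathrm{loc}(X,x))=X$, and $\mathrm{ptr}(\mathrm{first}(X))=\mathrm{ptr}(\mathrm{loc}(X,x))=\varnothing$.

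**(A4) Order.** The relation $<$ is a strict partial order in which distinct cells are comparable iff they have the same owner. In addition:

- $\neg(c<\mathrm{first}(X))$;
- $\mathrm{Next}(c,d)\to c<d\wedge\neg(c<e\wedge e<d)$;
- $\mathrm{Stop}(c)\to\neg(c<d)$.

**(A5) Steps.** Write $\mathrm{On}(c,x)$ for $\mathrm{Key}(\mathrm{own}(c),\mathrm{ptr}(c),x)\wedge\neg\mathrm{Stop}(c)$.

- If $\neg\mathrm{On}(c,x)$, then $\mathrm{step}(c,x)=c$.
- If $\mathrm{On}(c,x)$, then $\mathrm{Next}(c,\mathrm{step}(c,x))$. In this case $\mathrm{ptr}(\mathrm{step}(c,x))$ is $\varnothing$ if $\mathrm{ptr}(c)+x=\mathrm{own}(c)$, and is $\mathrm{ptr}(c)+x$ otherwise.

**(A6) The run of $M$.** For the initial state $q_0$, we have $\mathrm{Conf}_{q_0}(\mathrm{first}(X),\dots,\mathrm{first}(X))$. For each non-halting state $q$, we have $\mathrm{Conf}_q(t,\vec r)\to\neg\mathrm{Stop}(t)$. Furthermore, $\mathrm{Conf}_q(t,\vec r)\wedge\mathrm{Next}(t,t')$ implies:

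- $\mathrm{Next}(r_i,r')\to\mathrm{Conf}_{q'}(t',\vec r[i:=r'])$, if $q$ increments register $i$ and moves to $q'$;
- $\mathrm{Conf}_{q'}(t',\vec r[i:=\mathrm{first}(\mathrm{own}(t))])$, if $q$ resets register $i$ and moves to $q'$;
- $(\gamma\to\mathrm{Conf}_{q'}(t',\vec r))\wedge(\neg\gamma\to\mathrm{Conf}_{q''}(t',\vec r))$, if $q$ branches on the test $\gamma$ to $q'$ or $q''$.

The divisibility test is written $\mathrm{ptr}(r_i)=\varnothing$, and a test of $G_\beta$ takes $\mathrm{own}(t)$ as its first argument. For the two halting states, $\mathrm{Conf}_{\rm accept}(t,\vec r)\to\mathrm{Stop}(t)$ and $\neg\mathrm{Conf}_{\rm reject}(t,\vec r)$.

**(A7) Data.** With $x,y$ of sort $\sigma$:

- $x\in X\to\mathrm{Dom}_\sigma(\mathrm{loc}(X,x))$;
- $x\in X\wedge y\in X\wedge\mathrm{loc}(X,x)=\mathrm{loc}(X,y)\to x=y$;
- $\bigwedge_i x_i\in X\to\big(\beta(x_1,\dots,x_k)\leftrightarrow G_\beta(X,\mathrm{loc}(X,x_1),\dots,\mathrm{loc}(X,x_k))\big)$;
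- $\mathrm{Dom}_\sigma(c)\wedge\mathrm{End}(d)\wedge\mathrm{own}(c)=\mathrm{own}(d)\to c<d$.

**(A8) Cardinalities.** For $\sigma\in S$:
$$\mathrm{Dom}_\sigma(c)\wedge\mathrm{Dom}_\sigma(d)\wedge\mathrm{own}(c)=\mathrm{own}(d)\wedge\mathrm{el}_\sigma(c)=\mathrm{el}_\sigma(d)\to c=d.$$

The axioms allow $X+x$ to have members other than $x$ and those of $X$. This is what makes the small models of Theorem 2 possible.

### 6.4 Arbitrary Models

Symbols of $\Sigma$ occur in $\Phi$ only in flat atoms. A *frame* is a structure satisfying (A1)–(A7) in which the symbols $\mathrm{el}_\sigma$ are omitted, all function symbols of $\Sigma$ are read as relations, and base sorts may be empty. Every partial model gives a frame. So does every subset of a frame that is closed under the auxiliary symbols.

A set $X$ is *standard of length $n\ge1$* if there are $x_1,\dots,x_n$ and sets $P_0,\dots,P_n$ with

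$$P_0=\varnothing,\qquad x_{j+1}\notin P_j,\qquad P_{j+1}=P_j+x_{j+1},\qquad P_n=X. \tag{2}$$

**Lemma 3.** *In a frame, a standard set $X$ of length $n$ has finitely many cells. Those that satisfy some $\mathrm{Dom}_\sigma$ form a good diagram with at most $K(n)$ elements. This diagram contains the diagram of the members of $X$, via $\mathrm{loc}(X,\cdot)$.*

**Lemma 4.** *Let $E$ be a finite set of base elements of a partial model $\mathcal A$ of $\Phi$. Some model $\mathcal B$ of $\mathcal T$ contains the diagram of $E$, with $|\mathcal B|_S$ finite and $|\mathcal B|_S\le|\mathcal A|_S$.*

*Proof.* We may assume $E\neq\emptyset$. Starting from $\varnothing$, add the elements of $E$ one at a time, skipping those that are already members. By (A1), the result is a standard set whose members include $E$. Lemma 3 gives a good diagram $D$ containing the diagram of $E$. By (A8), $|D_\sigma|\le|\sigma^{\mathcal A}|$ for $\sigma\in S$. ∎

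**Lemma 5.** *In a frame, the closure of a finite set under the auxiliary symbols is finite.*

### 6.5 Building Models

The next lemma completes any finite frame, whatever nonstandard sets it includes.

**Lemma 6.** *Let $\mathcal F$ be a finite frame, and let $\mathcal B$ be a model of $\mathcal T$ containing the diagram of its base elements. Suppose that maps $\mathrm{el}_\sigma$ from the cells of $\mathcal F$ to $\sigma^{\mathcal B}$, for $\sigma\in S$, satisfy (A8). Then $\mathcal F$ and these maps extend to a model of $\Phi$ whose reduct is $\mathcal B$. This model is finite if $\mathcal B$ is. In particular, every model of $\mathcal T$ is the reduct of a model of $\Phi$.*

### 6.6 Completing the Proof

*Proof of Theorem 1.* Proposition 1 gives $2\Rightarrow1$. For the converse, we check the properties of $\Phi$.

*It is a presentation.* By Lemma 6, $\mathrm{Spec}_{\mathcal T,S}(\phi)\subseteq\mathrm{Spec}_{\Phi,S}(\phi)$. Conversely, let $\mathcal A$ be a $\Phi$-interpretation satisfying $\phi$, with $|\mathcal A|_S\in\mathbb N_\omega^S$. For any $k$, apply Lemma 4 to the values of the subterms of $\phi$, all elements of the finite sorts in $S$, and $k$ elements of each infinite sort in $S$. We get a $\mathcal T$-interpretation satisfying $\phi$, in which the former sorts have the same sizes as in $\mathcal A$ and the latter have at least $k$ elements. By compactness and Löwenheim–Skolem, $|\mathcal A|_S\in\mathrm{Spec}_{\mathcal T,S}(\phi)$.

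*It is local.* Lemma 5 gives (L1). For (L2), apply Lemma 4 to all base elements of a finite partial model. The resulting $\mathcal B$ has the same domains for the sorts in $S$. Now apply Lemma 6, with the given maps $\mathrm{el}_\sigma$.

*It is stably finite w.r.t. $S$, and inherits smoothness.* Let a $\Phi$-interpretation $\mathcal A$ satisfy a quantifier-free $\Sigma'$-formula $\psi$. Close the values of the subterms of $\psi$ under the auxiliary symbols, obtaining a finite frame $\mathcal F$. Let $E$ consist of the base elements of $\mathcal F$ and the values of the maps $\mathrm{el}_\sigma$ on its cells.

Lemma 4 gives a model $\mathcal B$ of $\mathcal T$ containing $E$, with $|\mathcal B|_S$ finite and at most $|\mathcal A|_S$. If $\mathcal T$ is smooth, we may instead give $\mathcal B$ any size $\kappa\ge|\mathcal A|_S$, by applying smoothness to $\delta_E$. Lemma 6 extends $\mathcal F$ to a model $\mathcal A'$ of $\Phi$ with reduct $\mathcal B$. The subterms and atoms of $\psi$ keep their values, so $\mathcal A'\models\psi$.

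*The case $S=\mathcal S_\Sigma$.* Here $\mathcal A'$ can be taken finite. Suppose $\mathcal A$ has infinitely many base elements. Each belongs to a standard set, and a standard set has finitely many members. Hence $\mathcal A$ has infinitely many sets, and by (A3) infinitely many cells. So $\mathcal A'$ is no larger than $\mathcal A$ in any sort.

Otherwise, close all base elements of $\mathcal A$, together with $\mathcal F$, under the auxiliary symbols. The result is a finite substructure of $\mathcal A$ that satisfies $\Phi$ and $\psi$. ∎

## 7 Conclusion and Future Work

**Q:** So, over finite signatures, each shiny theory has a finite presentation that explains its algorithm, and each decidable theory has a local one. Shall I give your axioms to a solver?

**A:** I would not, since they simulate a machine. They show that the search for good axioms is never hopeless in principle.

**Q:** Why does the NP statement need a gauge?

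**A:** Our small models name every short tuple of elements, and the meaning of "short" grows with the model. I do not know whether every theory in NP has a local presentation with polynomial $\mu_\Phi$. I would also like to know which shiny theories can be presented without new sorts. Example 2 gives one obstruction.

## Appendix

### A Proof of Proposition 1

Let $\Phi$ be the given presentation. In case (b), $\mathcal T$ is stably finite by Löwenheim–Skolem and Definition 1. So $\mathcal T$ is stably finite in both cases.

Let $\phi$ be flat, and let $U$ be the upward closure of $\mathrm{Spec}_{\mathcal T,S}(\phi)$ in $\mathbb N_\omega^S$. We first decide membership in $U$, uniformly in $\phi$. We have $\mathbf n\notin U$ iff $\Phi$, $\phi$ and the finite upper bounds in $\mathbf n$ are jointly unsatisfiable. This is semi-decidable.

We claim that $\mathbf n\in U$ iff $\phi$ holds in a finite structure $\mathcal P$ with $|\mathcal P|_S\le\mathbf n$ that is a partial model of $\Phi$ in case (a), or a model of $\Phi$ in case (b). This is semi-decidable too. In case (b) the claim is immediate.

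In case (a), such a $\mathcal P$ extends to a model by (L2), and $\phi$ stays true because its function symbols occur only in positive conjuncts. Conversely, let $\mathbf n\in U$. By stable finiteness and Definition 1, some $\Phi$-interpretation $\mathcal A\models\phi$ has $|\mathcal A|_S$ finite and at most $\mathbf n$. Take all elements of the sorts in $S$, the values of the variables of $\phi$, and one element of each sort. Their closure under the auxiliary symbols is finite by (L1). It is closed under all non-open symbols, so it is the required partial model.

Thus $U$ is decidable. Taking $\mathbf n=(\aleph_0,\dots,\aleph_0)$ decides satisfiability.

To compute $\mathbf{minmod}(\phi)$, put $U_k=U\cap\{1,\dots,k\}^S$. Search for a $k$ such that every tuple in $U\cap\{1,\dots,k,\aleph_0\}^S$ lies above a tuple in $U_k$, and output the minimal elements of $U_k$. The search ends, because $U$ has finitely many minimal elements and they are all finite.

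For correctness, take any $\mathbf n\in U$ and raise its coordinates above $k$ to $\aleph_0$. The result lies above some $\mathbf m\in U_k$, and then $\mathbf m\le\mathbf n$. So $U_k$, $U$ and $\mathrm{Spec}_{\mathcal T,S}(\phi)$ have the same minimal elements. ∎

### B Proof of Lemma 1

For $\mathbf m\in\mathbb N^S$, let $\chi_{\mathbf m}$ be the disjunction, over $\sigma\in S$, of formulas saying that $m_\sigma+1$ fresh variables of sort $\sigma$ are distinct.

Suppose some $\chi_{\mathbf m}$ is $\mathcal T$-unsatisfiable. If $S=\mathcal S_\Sigma$, then $\mathcal T$ has finitely many models up to isomorphism, all finite. In the smooth case it has none. Either way it is decidable.

Otherwise, every formula $\phi\vee\chi_{\mathbf m}$ is satisfiable. So $\mathbf{minmod}(\phi\vee\chi_{\mathbf m})$ has a tuple at most $\mathbf m$ iff $\phi$ has a model of size at most $\mathbf m$. By stable finiteness, $\phi$ is satisfiable iff this happens for some $\mathbf m\in\mathbf{minmod}(\phi)\cap\mathbb N^S$. ∎

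### C Proof of Lemma 3

Take $x_j$ and $P_j$ as in (2). By (A1), $x_{j+1}\in P_k$ for all $k>j$, so the $P_j$ are distinct. By (A2), $\mathrm{Key}(X,P_j,x_{j+1})$ holds for all $j<n$.

Let $c_0=\mathrm{first}(X)$. As long as $\neg\mathrm{Stop}(c_i)$, let $c_{i+1}=\mathrm{step}(c_i,x_{(i\bmod n)+1})$. By induction using (A3)–(A5), these are cells of $X$ with $\mathrm{ptr}(c_i)=P_{i\bmod n}$ and $\mathrm{Next}(c_i,c_{i+1})$. By (A4), they are distinct and form an initial segment of the linearly ordered cells of $X$. Also, $\mathrm{ptr}(c_i)=\varnothing$ iff $n$ divides $i$.

Define data relations on $\mathbb N$ by reading the data predicates at the cells $c_i$, with $X$ as the first argument of $G_\beta$. Make them false on tuples involving an undefined $c_i$. Run $M$ on these relations and $n$.

We claim that if the run is in state $q$ with register values $j_1,\dots,j_k$ at time $i$, then $c_i$ is defined and $\mathrm{Conf}_q(c_i,c_{j_1},\dots,c_{j_k})$ holds. This is true at time $0$. If it is true at time $i$ and $q$ is non-halting, then $\neg\mathrm{Stop}(c_i)$, so $c_{i+1}$ is defined. The register values are at most $i$, so each test has the same outcome on the numbers and on their cells. Then (A6) gives the claim at time $i+1$.

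The run halts at some time $\tau$. By (A6), it accepts and $\mathrm{Stop}(c_\tau)$ holds. By (A4), the cells of $X$ are exactly $c_0,\dots,c_\tau$.

Acceptance gives an $\ell\le K(n)$ with $\mathrm{End}(c_\ell)$, such that the data below $c_\ell$ describe a good diagram. By the last axiom of (A7), every cell of $X$ satisfying some $\mathrm{Dom}_\sigma$ lies below $c_\ell$. The other axioms of (A7) say that $\mathrm{loc}(X,\cdot)$ embeds the members of $X$ in this diagram. ∎

### D Proof of Lemma 5

Let $E$ be the set of given base elements. Let $L_0$ consist of $\varnothing$, the given sets, and the values of $\mathrm{own}$ and $\mathrm{ptr}$ on the given cells. Let $L$ consist of all $X+x_1+\dots+x_k$ with $X\in L_0$, $k\ge0$ and $x_i\in E$. By (A1), repetitions among the $x_i$ can be dropped, so $L$ is finite.

Let $C_0$ consist of the given cells and all $\mathrm{first}(X)$ and $\mathrm{loc}(X,x)$ with $X\in L$ and $x\in E$. Let $C$ be the closure of $C_0$ under the maps $\mathrm{step}(\cdot,x)$ for $x\in E$. By (A3)–(A5), $\mathrm{own}$ and $\mathrm{ptr}$ map $C$ into $L$. So $E\cup L\cup C$ is closed under all auxiliary symbols, and it remains to show that $C$ is finite.

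Suppose not. By König's lemma, there is an infinite sequence of distinct cells with $c_{i+1}=\mathrm{step}(c_i,x_i)$ and $x_i\in E$. By (A5), $\mathrm{On}(c_i,x_i)$ holds for all $i$. Hence all $c_i$ have the same owner $X$, and $x_i\notin\mathrm{ptr}(c_i)$.

Call $i$ a *return* if $\mathrm{ptr}(c_i)+x_i=X$. At any other step, the value of $\mathrm{ptr}$ gains a member from $E$ and loses none. So there are infinitely many returns. After a return, the value of $\mathrm{ptr}$ is $\varnothing$. The steps from there through the next return show that $X$ is standard. By Lemma 3, $X$ has finitely many cells, a contradiction. ∎

### E Proof of Lemma 6

We first build the cells of a single set. Let $\mathcal B$ be a model of $\mathcal T$, and let $B'$ be a subset of $\mathcal B$ that includes all elements of the sorts in $S$. Suppose that $\mathsf{Set}$, $\varnothing$, $+$ and $\mathrm{Key}$ have been defined over the base elements $B'$ and satisfy (A1) and (A2).

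**Lemma 7.** *Let $Y$ be a set with finitely many members. If $Y$ is standard of length $n$, assume that a certificate of size $s$ with $ns\le K(n)$ suits its members in $\mathcal B$. Then $Y$ can be given finitely many cells so that all instances of (A3)–(A8) concerning $Y$ and its cells hold. The number of cells is polynomial in $ns$ if $Y$ is standard, and is $1$ if $Y=\varnothing$.*

*Proof.* Let $P_0=\varnothing$, and let $P_{j+1}=P_j+x$ whenever some $x$ satisfies $\mathrm{Key}(Y,P_j,x)$. By (A2), $P_{j+1}$ does not depend on the choice of $x$. The chosen keys are distinct members of $Y$, so the sequence ends at some $P_n$. We have $P_j\ne\varnothing$ for $j\ge1$.

Since $\mathrm{Key}(Y,Y,x)$ never holds, $Y$ can occur in the sequence only as $P_n$. If $Y$ is standard, the sets in (2) must be this sequence. Thus $Y$ is standard iff $n\ge1$ and $P_n=Y$, and its length is then $n$.

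*Case 1: $Y$ is standard.* Let $(D,w)$ be the certificate. Place the elements of $D$, in order, at positions $0,n,2n,\dots$, and define $\mathrm{Dom}_\sigma$ and $G_\beta$ accordingly. Let $\mathrm{Bit}$ spell $w$ followed by zeros, and let $\mathrm{End}=\{ns\}$. Then $M$ accepts at some time $\tau\ge ns$ that is polynomial in $ns$.

Take the cells $0,\dots,\tau$ with their usual order, and let $\mathrm{Next}$ be the successor relation. Put $\mathrm{first}(Y)=0$, $\mathrm{Stop}=\{\tau\}$ and $\mathrm{ptr}(i)=P_{i\bmod n}$. Let $\mathrm{step}(i,x)$ be $i+1$ if $\mathrm{On}(i,x)$, and $i$ otherwise. This gives (A4) and (A5). Let the predicates $\mathrm{Conf}_q$ record exactly the run, which gives (A6).

Let $\mathrm{loc}(Y,x)$ be the position of $x$ if $x\in Y$, and $0$ otherwise. These positions are multiples of $n$, so (A3) holds, and (A7) holds by construction. Since $|D_\sigma|\le|\sigma^{\mathcal B}|$, we can make $\mathrm{el}_\sigma$ injective on $\mathrm{Dom}_\sigma$, which gives (A8).

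*Case 2: $Y$ is not standard.* The cells are the pairs $(z,j)$, where $0\le j\le n$ and $z$ is a member of $Y$ or an extra symbol $*$. Order them lexicographically, with $*$ first. Put $\mathrm{first}(Y)=(*,0)$ and $\mathrm{ptr}(z,j)=P_j$. Let $\mathrm{Next}$ relate only $(z,j)$ to $(z,j+1)$. The predicates $\mathrm{Stop}$, $\mathrm{End}$ and $\mathrm{Bit}$ are empty.

If $\mathrm{On}((z,j),x)$, then $j<n$ and $P_j+x=P_{j+1}\neq Y$, and we let $\mathrm{step}((z,j),x)=(z,j+1)$. Otherwise $\mathrm{step}$ fixes the cell. This gives (A4) and (A5).

For a member $x$ of sort $\sigma$, put $\mathrm{loc}(Y,x)=(x,0)$, place this cell in $\mathrm{Dom}_\sigma$, and let $\mathrm{el}_\sigma(x,0)=x$ if $\sigma\in S$. Copy $G_\beta$ from $\mathcal B$. For non-members, put $\mathrm{loc}(Y,x)=(*,0)$. The remaining values of $\mathrm{el}_\sigma$ are arbitrary. This gives (A3), (A7) and (A8).

Finally, record the configurations of $M$ at times $0,\dots,n$ on the cells $(*,j)$. No cell $(*,j)$ with $j>0$ passes the divisibility test, so $M$ stays in phase 1 and does not halt. Since $(*,n)$ has no $\mathrm{Next}$-successor, (A6) holds. ∎

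Cells built separately for different owners can be put together, by making all predicates on cells false on tuples that mix owners.

*Proof of Lemma 6.* Call the elements of $\mathcal F$ *old*, and all others *new*.

*Sets.* Add a new set $(X,x_1\cdots x_k)$ for each old set $X$ and each non-empty sequence of distinct elements of $\mathcal B$ such that $x_1$ is new and no $x_i$ is a member of $X$ in $\mathcal F$. Identify $(X,\varepsilon)$ with $X$. On old arguments, $+$ is unchanged. On all other arguments, $(X,u)+x$ is $(X,u)$ if $x$ occurs in $u$ or is a member of $X$ in $\mathcal F$, and is $(X,ux)$ otherwise.

Old sets keep their members. The members of $(X,u)$ are those of $X$ and the letters of $u$. So (A1) holds. A sum is old only if both of its arguments are old.

*Keys.* For old $X$, the relation $\mathrm{Key}(X,\cdot,\cdot)$ is unchanged. For new $Y=(X,x_1\cdots x_k)$, let $\mathrm{Key}(Y,P,y)$ hold iff $\mathrm{Key}(X,P,y)$ holds in $\mathcal F$, or $P=(X,x_1\cdots x_j)$ and $y=x_{j+1}$ for some $0\le j<k$.

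The first three axioms of (A2) are immediate. For the fourth, the two kinds of pairs $(P,y)$ could share only $P=X$. But $\mathrm{Key}(X,X,y)$ never holds in $\mathcal F$.

*Cells of old sets.* Keep them as they are, with the given maps $\mathrm{el}_\sigma$. For old $c$ and $X$ and new $x$, put $\mathrm{step}(c,x)=c$ and $\mathrm{loc}(X,x)=\mathrm{first}(X)$. A new element is neither a member nor a key of an old set, and $\mathcal B$ agrees with $\mathcal F$ on flat atoms with old arguments. So (A3)–(A8) remain true.

*Cells of new sets.* Every set has finitely many members. We show by induction that a new standard set $Y$ of length $n$ has at most $K(n-1)+1$ members. In the notation of (2), $Y$ has exactly one more member than $P_{n-1}$. If $n=1$, then $P_{n-1}=\varnothing$ has no members. If $n>1$ and $P_{n-1}$ is old, then it is standard in $\mathcal F$, and Lemma 3 bounds its members by $K(n-1)$. If $P_{n-1}$ is new, induction bounds its members by $K(n-2)+1\le K(n-1)$.

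By Lemma 2 and (1), a certificate of size $s$ with $ns\le K(n)$ suits the members of $Y$. So Lemma 7 applies to every new set. The result is a model of $\Phi$ with reduct $\mathcal B$, and it is finite if $\mathcal B$ is.

For the last assertion, start from the frame with no base elements, the single set $\varnothing$, and the single cell of Case 2. ∎

### F Proofs of Corollaries 1 and 2

Item 1 of Corollary 1 is Theorem 1 with $S=\emptyset$. Item 2 follows from Theorem 1 and Lemma 1, as does the forward direction of item 3. The converse in item 3 is Proposition 1(b).

For Corollary 2, we use [16, Theorem 4.4]: a decidable one-sorted theory can be disjointly combined with every decidable one-sorted theory iff it is shiny. With Lemma 1, item 1 is therefore equivalent to shininess. Shininess implies item 2 by Theorem 1.

Conversely, item 2 gives stable finiteness and a computable minimal model function by Proposition 1(b). It also makes each $\mathrm{Spec}_{\mathcal T,\{\sigma\}}(\phi)$ upward closed in $\mathbb N_\omega$. With one sort, this implies smoothness by the Löwenheim–Skolem theorems. ∎

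### G Proof of Theorem 2

We first bound the partial models of the presentation from Section 6, for any $S$. When $S=\mathcal S_\Sigma$, the good diagrams are the finite models of $\mathcal T$, and the bound concerns ordinary models of $\Phi$.

**Lemma 8.** *Suppose that the Turing machine of Section 6.1 accepts each good diagram with $m$ elements within $t(m)$ steps. Then each good diagram $D$ with $m$ elements and no empty sort is the base of a partial model of $\Phi$ with at most $(m+1)^{\alpha(m)}(m+t(m))^{O(1)}$ elements.*

*Proof.* Let $\mathcal B$ witness that $D$ is good. Let $s$ be the least size of a certificate for $D$. Then $s\le h(m)$ and $s\le(m+t(m))^{O(1)}$. Let $a\ge1$ be least with $as\le K(a)$. By (1), $a\le\alpha(m)$.

The sets are the repetition-free words over $D$ of length at most $a$, and $\varnothing$ is the empty word. Put $X+x=X$ if $x$ occurs in $X$ or $|X|=a$, and $X+x=Xx$ otherwise. Let $\mathrm{Key}(X,P,x)$ hold iff $Px$ is a prefix of $X$. Then (A1) and (A2) hold. There are at most $(m+1)^a$ sets, and a word of length $j\ge1$ is standard of length $j\le m$.

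If $j<a$, the word has $j\le K(j-1)+1$ members. By Lemma 2 and (1), they are suited by a certificate of size $s'$ with $js'\le K(j)<js\le ms$. If $j=a$, the members are all of $D$, and we use the certificate of size $s$.

In both cases, Lemma 7 with $B'=D$ supplies a number of cells polynomial in $ms$. The set $D$ is closed under the function symbols with values in $S$, so the result is a partial model. ∎

*Proof of Theorem 2.* Take $S=\emptyset$. It suffices to consider flat formulas.

For the forward directions, $D$ is good iff $\delta_D$ is satisfiable, and $\delta_D$ has length polynomial in $|D|$. So $t$ can be taken exponential or polynomial, respectively. A satisfiable flat formula of length $n$ holds in a good diagram with no empty sort and at most $n+k$ elements, where $k=|\mathcal S_\Sigma|$. Apply Lemma 8, with the gauge $m\mapsto m+1$ for NEXP, and $m\mapsto\alpha(\max\{m-k,0\})$ for NP.

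Conversely, a local presentation $\Phi$ gives a nondeterministic algorithm: guess a finite partial model of the formula and check it. By (L2), it accepts only satisfiable formulas. It accepts those of length $n$ within $(n+\mu_\Phi(n))^{O(1)}$ steps. This proves item 1.

For item 2, suppose the presentations exist but the problem is not in NP. It is decidable by Corollary 1. Enumerate the nondeterministic Turing machines as $N_1,N_2,\dots$. For each $j$ we can then compute a number $n_j$, strictly increasing in $j$, with the following property: each $N_i$ with $i\le j$, cut off after $(n+2)^{j^2}$ steps on inputs of length $n$, errs on some input of length at most $n_j$.

Let $\alpha(n)$ be the least $j\ge1$ with $n\le n_j$. This is a gauge. Its presentation gives a machine $N_i$ that accepts exactly the satisfiable formulas, within $(n+2)^{c\alpha(n)}$ steps for some constant $c$. Take $j\ge\max\{i,c\}$. For $n\le n_j$ we have $c\alpha(n)\le j^2$, so the cut-off machine makes no error on these inputs. This is a contradiction. ∎

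### H Proof of Theorem 3

*From equations to algorithms.* A locally finite set of equations has the finite model property. A finite set of equations with the finite model property is decidable by McKinsey's argument. So in both items $\mathcal T$ is decidable and has the finite model property, and in item 2 it is locally finite.

Since $\mathcal T$ is universal, a finite structure is a model of $\mathcal T$ iff its diagram formula is $\mathcal T$-satisfiable. We can therefore compute minimal models by exhaustive search.

*From algorithms to equations.* Take $\Phi$ from Section 6. For item 1, use $S=\mathcal S_\Sigma$ and Lemma 1; then $\Phi$ has the finite model property w.r.t. all of its sorts. For item 2, use $S=\emptyset$. In both cases, Lemmas 4 and 6 and the universality of $\mathcal T$ show that the reducts of the models of $\Phi$ are exactly the models of $\mathcal T$. In item 2 there are no symbols $\mathrm{el}_\sigma$, so $\Phi$ is locally finite by (L1).

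We pass to equations by a Boolean-valued form of McKenzie's discriminator construction [12]. Add a sort $\mathsf{Bool}$ with the Boolean operations. Represent each predicate of $\Sigma'$, including each equality, by a function into $\mathsf{Bool}$. A quantifier-free formula $\theta$ then becomes a term $[\theta]$. For each sort $\sigma$ of $\Sigma'$, add $\mathrm{ite}:\mathsf{Bool}\times\sigma\times\sigma\to\sigma$. Let $\mathcal E$ consist of:

- the equations of Boolean algebras;
- $[\theta]=1$, for each matrix $\theta$ of an axiom of $\Phi$ or of an equality axiom of $\Sigma'$ (reflexivity, symmetry, transitivity, congruence);
- $b\le[\mathrm{ite}(b,x,y)=x]$ and $\neg b\le[\mathrm{ite}(b,x,y)=y]$, written as equations;
- $\mathrm{ite}(1,x,y)=x$ and $\mathrm{ite}([x=y],x,y)=y$.

Each model of $\Phi$ gives a *two-valued* model of $\mathcal E$, in which $\mathsf{Bool}=\{0,1\}$ and the new symbols have their intended meanings.

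Conversely, take a model of $\mathcal E$ and an ultrafilter $\mathcal U$ of its Boolean algebra. Identify $x$ and $y$ when $[x=y]\in\mathcal U$, and reduce $\mathsf{Bool}$ modulo $\mathcal U$. By the equations, this is a congruence, and the quotient is a two-valued model. The last two equations show that $[x=y]=1$ implies $x=y$, so these quotients separate points. Thus every model of $\mathcal E$ embeds in the product of its two-valued quotients. Since $\mathcal T$ is closed under substructures and products, including the empty product, the reducts of the models of $\mathcal E$ are exactly the models of $\mathcal T$.

For item 1, let a conjunction of equations and disequations hold in a model of $\mathcal E$. For each disequation, some two-valued quotient satisfies it together with all the equations. On two-valued models, once the Boolean variables are fixed, this condition is a quantifier-free $\Sigma'$-formula. Hence it holds in a finite two-valued model. The product of these finitely many models is finite and satisfies the whole conjunction.

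For item 2, take a model of $\mathcal E$ with finitely many generators, at least one of each sort. In a two-valued model, $\mathrm{ite}$ returns one of its arguments. So each two-valued quotient comes from a model of $\Phi$ generated by the images of the generators. By local finiteness and compactness, these models have bounded size. There are thus finitely many quotients up to isomorphisms respecting the generators, and the given model embeds in a finite product of finite models. ∎
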